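\documentclass[journal,11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\vx}{\bm x}
\newcommand{\vh}{\bm h}
\newcommand{\vv}{\bm v}
\newcommand{\vz}{\bm z}
\newcommand{\vi}{\bm i}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Tu}{\mathbb{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Rate of Convergence of Variation-Constrained\\ Recurrent Networks with Unlimited Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recurrent network applies one layer many times and reads a new input each time, so its depth and its input dimension grow together. Bounding the $\ell_1$ norm of the weights of each neuron is known to give a near-parametric risk at any width, but only for fixed depth and fixed input dimension. We remove both restrictions for residual recurrent networks with a bounded analytic activation. For networks of continuous depth (neural controlled differential equations) driven by $\alpha$-H\"older paths in $\mathbb{R}^d$, $0<\alpha\le1$, we prove that the minimax mean squared error from $n$ observations is
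$$n^{-1+\frac{\log d+o(1)}{2\alpha\log\log n}},$$
and that least squares attains it. The constant in the exponent depends on neither the weight bound nor the activation. To our knowledge, the best earlier width-free bounds were of order $n^{-1/2}$ and required small weights. For networks with any finite number of layers and arbitrary bounded input sequences, we find the exponent to the same precision. We also show that weight sharing cannot be dropped and that analyticity cannot be weakened to infinite differentiability. The main step determines the metric entropy of the input-output maps of analytic control systems, uniformly in the state dimension, whether or not their Chen--Fliess series converge.
\end{abstract}

\section{Introduction}

Let $(\vx_1,y_1),\ldots,(\vx_n,y_n)$ be independent draws from the regression model
$$y=f_*(\vx)+\varepsilon ,$$
where $y$ is real and the input $\vx$, whose law is $\mu$, is a whole sequence or path with values in $\mathbb{R}^d$. A fitted function $f$ is judged by its $\ell_2$ risk
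$$\R_2(f)=\|f-f_*\|_{L_2(\mu)} .$$
Li and Ding \cite{LD} showed that feedforward networks of bounded variation, meaning bounded $\ell_1$ norm of the weights of every neuron, achieve the risk $n^{-1/2+\delta}$ for every $\delta>0$ at any width. Their constant is exponential in the product of the depth and the input dimension. In a network that reads a sequence step by step, both quantities are proportional to the length of the sequence. This leads to the following question.

\textit{Does a variation constraint still give a near-parametric rate when the width, the depth and the number of inputs are all unlimited, and if so, how near?}

\subsection{Background of recurrent and continuous-depth networks}

A residual recurrent network updates a hidden state by a small increment at each step, with the same weights at all steps. Its continuous-depth version is a differential equation driven by the input path, known as a neural controlled differential equation \cite{Kidger}. Rough path theory \cite{Lyons} makes this model available for very irregular inputs \cite{Morrill}.

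The classical description of such a system is its Chen--Fliess series \cite{Chen,Fliess}, which expands the output in the iterated integrals, or signature, of the input. Fermanian, Marion, Vert and Biau \cite{FMVB} used the series to place residual recurrent networks with small weights in a reproducing kernel Hilbert space, and obtained a generalization gap of order $n^{-1/2}$. Hanson and Raginsky \cite{HR} bounded the Rademacher complexity of neural differential equations at the same order when the series converges. Bounds for larger weights appear in \cite{BG,Marion}. They depend on the size of the network and are no faster than $n^{-1/2}$. A generalization gap of $n^{-1/2}$ yields only $n^{-1/4}$ for the risk $\R_2$.

\subsection{Related results on rates of convergence}

The rate $n^{-1/4}$ is also what the usual arguments give for feedforward networks \cite{Barron,GRS}; see \cite{NN} for a recent treatment of deep variation classes. The improvement in \cite{LD} comes from placing the class inside a ball of very smooth functions of finitely many variables.

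With infinitely many variables, smoothness is not enough. For H\"older functionals the minimax rates are slower than every power of $n$ \cite{Mas}. Holomorphic dependence on infinitely many parameters of algebraically decaying size leads to algebraic approximation rates \cite{CDS}. Symmetry can help: permutation-invariant polynomials of degree $m$ span a space of dimension $e^{o(m)}$, which gives superalgebraic rates uniformly in the number of variables \cite{BDOT}. A recurrent network has no such symmetry. Its Chen--Fliess series has $d^m$ terms of degree $m$, and in general it converges only geometrically, if at all. Truncating it at accuracy $\epsilon$ therefore leaves polynomially many terms in $1/\epsilon$, too many for a near-parametric rate.

\subsection{Main contributions}

We show that $\epsilon^{-o(1)}$ features suffice, and we find the leading term of the $o(1)$. There are three consequences.

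First, for continuous-depth networks of any width and any fixed variation, least squares has mean squared error $n^{-1+(\log d+o(1))/(2\alpha\log\log n)}$, and no estimator does better (Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}). Second, for networks with $L$ layers and $dL$ arbitrary bounded inputs, the error is $n^{-1+o(1)}$ uniformly in $L$. The correction is again identified with its constant, which is optimal for the logistic activation (Theorem~\ref{thm:disc}). Third, the error becomes at least $n^{-1/2-o(1)}$ if the weights may change from layer to layer, or if the activation is only assumed to be smooth as in \cite{LD} (Proposition~\ref{prop:need}).

The proof has two steps. We first write the output, up to an error $\epsilon$, as a signed combination of high-order Euler schemes that each have far fewer than $\log(1/\epsilon)$ steps. We then show that such a short scheme is nearly a polynomial of low degree in all but a few of its coefficients. The dyadic refinement of Euler schemes comes from Davie \cite{Davie} and Bailleul \cite{Bailleul}. Combining discretizations by inclusion and exclusion goes back to Smolyak \cite{Smolyak} (see also \cite{KSWW}), and we use Cauchy estimates on polydiscs as in \cite{CDS}. The new ingredients are a large complex weight attached to each refinement, and the separate treatment of short and long iterated integrals.

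Section~\ref{sec:form} sets up the problem. Section~\ref{sec:main} treats continuous depth, Section~\ref{sec:disc} treats finite depth, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}

We write $\|\cdot\|$ for the maximum norm on $\mathbb{C}^r$ and $\|\cdot\|_1$ for the $\ell_1$ norm. For $\rho>0$, let $\Tu_\rho=\{\vh\in\mathbb{C}^r:\|\mathrm{Im}\,\vh\|<\rho\}$ and $\|G\|_\rho=\sup_{\vh\in\Tu_\rho}\|G(\vh)\|$. If $G$ is holomorphic on $\Tu_\rho$, the one-variable Cauchy estimate gives
\begin{equation}\label{eq:cauchy}
\|DG(\vh)\vz\|\le \eta^{-1}\|G\|_\rho\,\|\vz\|,\qquad \vh\in\Tu_{\rho-\eta},
\end{equation}
whatever the dimension $r$.

For a class of functions of the input, $\|\cdot\|_\infty$ is the supremum norm and $N(\epsilon)$ is the covering number in this norm, with centers in the class. We write $\dim(\epsilon)$ for the least dimension of a linear space of bounded functions that approximates every member within $\epsilon$. Constants $C$ and $O(\cdot)$ terms may depend on $d,\alpha,V,\sigma,\tau$ and on auxiliary parameters declared to be fixed. They never depend on the width, the depth or $n$.

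\subsection{Data generating process}

Let $\vx:[0,1]\to\mathbb{R}^d$ be a Lipschitz path. For an interval $I=[s,t]$ and a word $w=w_1\cdots w_m$ of length $|w|=m$ in the letters $1,\ldots,d$, set
$$S^w_I(\vx)=\int_{s<t_1<\cdots<t_m<t}dx^{w_1}(t_1)\cdots dx^{w_m}(t_m).$$
The signature of $\vx$ on $I$ is the formal series $1+\sum_w S_I^w\,w$. By Chen's identity \cite{Chen}, concatenating paths multiplies their signatures, and reversing a path inverts its signature. For $0<\alpha\le1$ the input set is
$$\X_\alpha=\bigl\{\vx:\ |S_I^w(\vx)|\le |I|^{\alpha|w|}\ \text{ for all $I\subset[0,1]$ and all $w$ with } 1\le|w|\le1/\alpha\bigr\}.$$
For $\alpha>1/2$ this is the ordinary H\"older condition, and for $\alpha\le1/2$ it is the H\"older condition of rough path theory. The Lipschitz property only makes the integrals classical; no bound on the Lipschitz constant is added. The law $\mu$ is any distribution on $\X_\alpha$.

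\begin{assumption}\label{ass:noise}
The noise satisfies $\E(\varepsilon\mid\vx)=0$ and $\E(e^{|\varepsilon|/\tau}\mid\vx)\le3$.
\end{assumption}

This includes $\mathcal{N}(0,\tau^2)$ noise independent of $\vx$, which we call Gaussian noise.

\subsection{Network model class}

A continuous-depth network of width $r$ has a state $\vh(t)\in\mathbb{R}^r$ and computes
\begin{equation}\label{eq:cde}
d\vh(t)=\sum_{j=1}^d F_j(\vh(t))\,dx^j(t),\qquad \vh(0)=\bm0,\qquad f(\vx)=\vv^\top\vh(1),
\end{equation}
where $F_j(\vh)=A_j\sigma(W_j\vh+\bm c_j)$ and $\sigma$ acts on each coordinate. Both $r$ and the number of neurons in each $F_j$ are arbitrary. Time can be included as one channel of $\vx$. For $I=[s,t]$, the flow $\Phi_I:\mathbb{R}^r\to\mathbb{R}^r$ maps a state at time $s$ to the state at time $t$.

\subsection{Activation function}

\begin{assumption}\label{ass:act}
The function $\sigma:\mathbb{R}\to\mathbb{R}$ is not constant, and it extends to a bounded holomorphic function on a strip $|\mathrm{Im}\,z|<\rho_\sigma$.
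\end{assumption}

The logistic function, $\tanh$, $\arctan$ and the error function all qualify.

\subsection{Variation-constrained networks}

Let $\F(V)$ be the set of functions \eqref{eq:cde}, of any width, for which $\vv$ and all rows of $A_j$ and $[W_j,\bm c_j]$ have $\ell_1$ norm at most $V$. This is the constraint of \cite{LD}. Running networks side by side shows that $\F(V)$ is convex and symmetric. With $\rho=\min\{1,\rho_\sigma/(4V)\}$ and $B=\max\{1,V\sup|\sigma|\}$, the supremum taken over the strip,
\begin{equation}\label{eq:H}
F_j\text{ is holomorphic on }\Tu_{4\rho},\quad F_j\text{ is real on }\mathbb{R}^r,\quad \|F_j\|_{4\rho}\le B .
\end{equation}

\subsection{Training and evaluation}

The estimator $\hat f_n$ is any measurable choice of a member of $\F(V)$ with
\begin{equation}\label{eq:erm}
\frac1n\sum_{i=1}^n(\hat f_n(\vx_i)-y_i)^2\le\inf_{f\in\F(V)}\frac1n\sum_{i=1}^n(f(\vx_i)-y_i)^2+\frac1n .
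\end{equation}
We assume that $f_*$ lies in the uniform closure of the class, which allows infinite width. We evaluate $\E\R_2(\hat f_n)^2$, where the expectation is over the training data.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $d\ge2$, $0<\alpha\le1$ and $V>0$, and let Assumptions~\ref{ass:noise} and~\ref{ass:act} hold. As $\epsilon\to0$, the covering number of $\F(V)$ on $\X_\alpha$ satisfies
\begin{equation}\label{eq:ent}
\log\log N(\epsilon)\le\Bigl(\frac{\log d}{\alpha}+o(1)\Bigr)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .
\end{equation}
As $n\to\infty$, uniformly in $\mu$ and $f_*$,
\begin{equation}\label{eq:rate}
\E\R_2(\hat f_n)^2\le n^{-1+\frac{\log d+o(1)}{2\alpha\log\log n}} .
\end{equation}
\end{theorem}

\begin{remark}[Effective number of parameters]
Proposition~\ref{prop:lower} shows that both bounds are attained. The class thus behaves like a linear model with $d^{\,m}$ parameters, where $m\sim\log n/(2\alpha\log\log n)$. The lower bound uses only networks that stay in the nearly linear range of the activation. To this order, the strongly nonlinear networks in the class add no statistical complexity.
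\end{remark}

\begin{remark}[Role of the variation]
The variation and the activation affect only the $o(1)$ term. Since scaling the input is the same as scaling the $A_j$, this is also true of the H\"older constant of the inputs. The statement is asymptotic for fixed $V$. The sample size from which it applies grows quickly with $V$, and we make no claim about moderate $n$.
\end{remark}

\begin{remark}[General analytic systems]
The proof uses only \eqref{eq:H} and $\|\vv\|_1\le V$. It therefore covers maps $F_j$ with any fixed number of hidden layers. In fact it covers the class of all control systems \eqref{eq:cde}, in all state dimensions, whose vector fields satisfy \eqref{eq:H}. The approximating linear space that it constructs does not depend on $V$ or $\sigma$.
\end{remark}

\begin{proof}
We bound $\dim(e^{-k})$ for large $k$. Fix $0<\gamma<\alpha/8$ and put
\begin{equation}\label{eq:par}
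a=\lceil k^\gamma\rceil,\qquad R=\lceil k^{1-\gamma}\rceil,\qquad b=\lceil3/\gamma\rceil .
\end{equation}
Define $F_w$ for longer words by $F_{jw}=(DF_w)F_j$. Applying \eqref{eq:cauchy} $|w|-1$ times with $\eta=\rho/|w|$ gives $\|F_w\|_{3\rho}\le(B|w|/\rho)^{|w|}$. By Lemma~\ref{lem:sig}, $|S_I^w|\le(C_\alpha|I|^\alpha)^{|w|}$ on $\X_\alpha$ for all words. With $\theta(I)=(dC_\alpha B/\rho)\,a|I|^\alpha$ we thus have
\begin{equation}\label{eq:theta}
\sum_{|w|=m}|S_I^w|\,\|F_w\|_{3\rho}\le\sum_{|w|=m}(C_\alpha|I|^\alpha)^m\|F_w\|_{3\rho}\le\theta(I)^m,\qquad 1\le m\le a .
\end{equation}
The Euler map of order $a$ on $I$, and the Euler scheme on a partition $\pi=(I_1,\ldots,I_J)$ of $[0,1]$, are
$$E_I=\id+\sum_{1\le|w|\le a}S_I^w(\vx)F_w,\qquad f_\pi(\vx)=\vv^\top E_{I_J}\circ\cdots\circ E_{I_1}(\bm0).$$

Given $\Lambda\ge1$ and $0<\rho_1\le1$, call a sequence of maps $\Phi_1,\ldots,\Phi_J$ of $\mathbb{R}^r$ \emph{stable} if every composition $\Phi_j\circ\cdots\circ\Phi_i$ extends to a holomorphic $\Lambda$-Lipschitz map on $\Tu_{\rho_1}$, and $\|\Phi_J\circ\cdots\circ\Phi_1(\bm0)\|\le\Lambda$. We write $M=V(\Lambda+1)$. The argument rests on three facts.

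\begin{itemize}
\item The flows are stable, uniformly in the width.
\begin{lemma}[Proved in Appendix~\ref{app:flow}]\label{lem:flow}
There are constants $c_0$, $\Lambda$ and $\rho_1\le\rho$ such that, for every network in $\F(V)$ and every $\vx\in\X_\alpha$, the flows along any partition of $[0,1]$ are stable. Moreover, if $a\ge5/\alpha$ and $\theta(I)\le c_0$, then $\Phi_I$ extends holomorphically to $\Tu_\rho$ and $\|\Phi_I-E_I\|_\rho\le4^{-a}$.
\end{lemma}

\item A signed combination of short Euler schemes is exponentially accurate.
\begin{lemma}[Proved in Appendix~\ref{app:extra}]\label{lem:extra}
For large $k$ there are a set $\Pi$ of partitions and integers $c_\pi$, depending only on $k,\alpha,\gamma$, such that every network in $\F(V)$ satisfies
$$\Bigl\|f-\sum_{\pi\in\Pi}c_\pi f_\pi\Bigr\|_\infty\le e^{-2k}.$$
Each $\pi\in\Pi$ has $O(k^{1-\gamma})$ intervals, all of length at most $1/R$. Both $|\Pi|$ and $\sum_\pi|c_\pi|$ are at most $\exp\{O(k^{1-\gamma})\}$.
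\end{lemma}

\item All short schemes with the same coefficient functions lie near one small linear space. We state this in a form that also serves Section~\ref{sec:disc}.
\begin{lemma}[Proved in Appendix~\ref{app:rank}]\label{lem:rank}
Let $k$ be large in terms of $\alpha,\gamma,V,\Lambda,\rho_1$, and let $J\le k$ and $D\ge2$. Let $\mathcal W$ be a finite set whose elements have integer grades $|w|\ge1$, with at most $D^m$ elements of grade $m$. Let $s_{j,w}:\X\to[-1,1]$, for $j\le J$ and $w\in\mathcal W$, be functions on a set $\X$. Then there is a linear space $\mathcal L$ of bounded functions on $\X$, with
\begin{equation}\label{eq:rank}
\log\dim\mathcal L\le C JD^b\log k+\frac{(1+2\gamma)k}{(\alpha-4\gamma)\log k}\Bigl\{\log D+\frac{\log(eb)}b\Bigr\},
\end{equation}
that approximates within $e^{-(1+\gamma)k}$ every function of the form
$$g(\vx)=\vv^\top E_J^{\vx}\circ\cdots\circ E_1^{\vx}(\bm0),\qquad E^{\vx}_j=\id+\sum_{w\in\mathcal W}s_{j,w}(\vx)G_w,\qquad\|\vv\|_1\le V,$$
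of any width, for which the following two conditions hold.

\noindent(i) The $G_w$ are holomorphic on $\Tu_{\rho_1}$ and real on $\mathbb{R}^r$, and $\sum_{|w|=m}\|G_w\|_{\rho_1}\le k^{1-(\alpha-3\gamma)m}$ for all $m$.

\noindent(ii) For every $\vx$ there is a stable sequence $\Phi_1,\ldots,\Phi_J$ with $\sum_j\|E_j^{\vx}-\Phi_j\|_{\rho_1}\le1/k$.
\end{lemma}
\end{itemize}

For each $\pi=(I_1,\ldots,I_J)\in\Pi$, apply Lemma~\ref{lem:rank} to $f_\pi$. Take $D=d$, the words of length at most $a$ graded by length, and
$$s_{j,w}=(C_\alpha R^{-\alpha})^{-|w|}S^w_{I_j},\qquad G_w=(C_\alpha R^{-\alpha})^{|w|}F_w .$$
An interval of length at most $1/R$ has $\theta(I)\le k^{-\alpha+3\gamma}$ for large $k$, so \eqref{eq:theta} gives (i). Lemma~\ref{lem:flow} gives (ii), because $k4^{-a}\le1/k$.

By Lemma~\ref{lem:extra}, the sum of the resulting spaces approximates every $f\in\F(V)$ within
$$e^{-2k}+e^{-(1+\gamma)k}\sum_\pi|c_\pi|\le e^{-k}.$$
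Both $\log|\Pi|$ and the first term of \eqref{eq:rank} are $o(k/\log k)$. Hence
$$\limsup_{k\to\infty}\frac{\log k}{k}\log\dim(e^{-k})\le\frac{1+2\gamma}{\alpha-4\gamma}\Bigl\{\log d+\frac{\log(eb)}b\Bigr\},$$
and the right side tends to $\alpha^{-1}\log d$ as $\gamma\to0$.

The class is bounded by $M$, by Lemma~\ref{lem:flow}. Approximating an $\epsilon$-separated subset within $\epsilon/4$ gives an $\epsilon/2$-separated subset of a ball of radius $M+1$ in a space of dimension $\dim(\epsilon/4)$. Comparing volumes,
\begin{equation}\label{eq:vol}
\log N(\epsilon)\le\dim(\epsilon/4)\,\log\{1+4(M+1)/\epsilon\}.
\end{equation}
This proves \eqref{eq:ent}.

Finally, apply Lemma~\ref{lem:risk} with $\epsilon=n^{-1/2-\gamma}$. Since $\log N(1/n)=n^{o(1)}$ by \eqref{eq:ent}, we get
$$\E\R_2(\hat f_n)^2\le Cn^{-1}\{1+\log N(n^{-1/2-\gamma})\}.$$
Inserting \eqref{eq:ent} and letting $\gamma\to0$ gives \eqref{eq:rate}.
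\end{proof}

We close the section with the matching lower bound. It holds for every $V>0$ and every admissible activation.

\begin{proposition}[Minimax lower bound]\label{prop:lower}
In the setting of Theorem~\ref{thm:main}, \eqref{eq:ent} holds with equality. With Gaussian noise, there are distributions $\mu=\mu_n$ on $\X_\alpha$ such that
$$\inf_{\tilde f_n}\sup_{f_*\in\F(V)}\E\R_2(\tilde f_n)^2\ge n^{-1+\frac{\log d-o(1)}{2\alpha\log\log n}},$$
where the infimum is over all estimators, including those that know $\mu$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Result for Finite Depth and Arbitrary Input Sequences}\label{sec:disc}

We now let the input be any sequence $\vx=(\vx^1,\ldots,\vx^L)$ with $\vx^l\in[-1,1]^d$. No regularity in $l$ is assumed, and the inputs enter through the activation. The network is
\begin{equation}\label{eq:rnn}
\vh_l=\vh_{l-1}+L^{-1}A\,\sigma(W\vh_{l-1}+W'\vx^l+\bm c),\qquad\vh_0=\bm0,\qquad f(\vx)=\vv^\top\vh_L ,
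\end{equation}
a residual recurrent network with the scaling used in \cite{FMVB}. Let $\G_L(V)$ be the set of these functions, of any width, for which $\vv$ and all rows of $A$ and $[W,W',\bm c]$ have $\ell_1$ norm at most $V$. It is again convex and symmetric. Define $\hat f_n$ by \eqref{eq:erm} with $\G_L(V)$ in place of $\F(V)$.

\begin{theorem}\label{thm:disc}
Fix $d\ge1$ and $V>0$, and let Assumptions~\ref{ass:noise} and~\ref{ass:act} hold. Uniformly in $L$, $\mu$ and $f_*$,
$$\E\R_2(\hat f_n)^2\le n^{-1+\left(\frac d2+o(1)\right)\frac{\log\log\log n}{\log\log n}} .$$
If $\sigma$ is logistic, $V\ge1$ and the noise is Gaussian, then there are $L=L_n$ and $\mu=\mu_n$ for which the minimax mean squared error over $\G_L(V)$ is at least the same expression, with a different $o(1)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:disc}.
\end{proof}

\begin{proposition}[Two necessary hypotheses]\label{prop:need}
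Let $d=1$ and $V\ge1$, with Gaussian noise. In each of the following cases there are $L=L_n$ and $\mu=\mu_n$ for which the minimax mean squared error is at least $n^{-1/2-o(1)}$.

\noindent(a) The activation is logistic, and the weights in \eqref{eq:rnn} may depend on $l$.

\noindent(b) The weights are shared, and $\sigma$ is a certain infinitely differentiable function, with limits $0$ and $1$ at $-\infty$ and $+\infty$, all of whose derivatives are bounded.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:need}.
\end{proof}

\begin{remark}[Source of the fast rate]
The functions used in (a) are linear in the inputs on the support of $\mu$. So smoothness of $f$ as a function of $\vx$ cannot explain Theorem~\ref{thm:disc}. The activation in (b) meets the assumption of \cite{LD}, and it returns the risk $\R_2$ to $n^{-1/4-o(1)}$ or worse with only $O(\log n)$ layers. The fast rate comes from repeating the same analytic layer.
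\end{remark}

\section{Conclusion}\label{sec:concl}

Variation-constrained residual recurrent networks can be learned at a near-parametric rate with no limit on width, depth or sequence length, and the deviation from the parametric exponent has an explicit leading term. Three questions remain open. The first is how fast $V$ may grow with $n$. The second is the rate for inputs whose H\"older norm is unbounded, such as Brownian motion, which our theorems do not cover. The third is whether gradient training of these networks attains the rate.

\appendices

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

Fix a network, an input $\vx\in\X_\alpha$ and an integer $a\ge5/\alpha$. Put
$$U=2^{\alpha a}/6\ge5,\qquad C_1=4/\rho,\qquad C_2=3/(2^\alpha-1),\qquad c_0=\min\{\rho/C_2,\ \rho^2/32\}.$$
Write $I'$ and $I''$ for the left and right halves of $I$. Let $u=(u_I)$ be complex numbers indexed by intervals, only finitely many of them nonzero. Define $\Phi^u_I=E_I$ if $u_I=0$, and in general
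\begin{equation}\label{eq:rec}
\Phi^u_I=E_I+u_I\bigl(\Phi^u_{I''}\circ\Phi^u_{I'}-E_I\bigr).
\end{equation}
Thus $u_I=1$ splits the interval and $u_I=0$ does not. The next lemma allows $u_I$ to be exponentially large in $a$.

\begin{lemma}\label{lem:sew}
If $\theta(I)\le c_0$ and all weights have modulus at most $U$, then $\Phi_I^u$ is well defined on $\Tu_\rho$ and $\|\Phi^u_I-E_I\|_\rho\le\min\{\theta(I),4^{-a}\}$. It is holomorphic in the state and in any finite set of weights of modulus less than $U$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:defect}
\|E_{I''}\circ E_{I'}-E_I\|_{2\rho}\le(C_1\theta(I))^{a+1}.
\end{equation}
For $\zeta\in\mathbb{C}$ let $E_{I,\zeta}=\id+\sum_{1\le|w|\le a}\zeta^{|w|}S_I^wF_w$. For real $\zeta$ let $\Phi_{I,\zeta}$ be the flow driven by $\zeta\vx$. Along this flow,
$$G(\vh(t))=G(\vh(s))+\zeta\sum_j\int_s^t(DG\,F_j)(\vh)\,dx^j$$
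for smooth $G$. Starting from $G=\id$ and iterating gives
\begin{equation}\label{eq:taylor}
\sup_{\mathbb{R}^r}\|\Phi_{I,\zeta}-E_{I,\zeta}\|\le C_{a,\vx}\,(|\zeta|\,|I|)^{a+1}.
\end{equation}
The constant here depends on the Lipschitz constant of $\vx$, and we use \eqref{eq:taylor} only qualitatively.

If $|\zeta|\le1/(C_1\theta(I))$, then by \eqref{eq:theta} each of $E_{I,\zeta},E_{I',\zeta},E_{I'',\zeta}$ moves points of $\Tu_{3\rho}$ by at most $\rho/3$. So for $\vh\in\Tu_{2\rho}$ the function
$$\zeta\mapsto E_{I'',\zeta}(E_{I',\zeta}(\vh))-E_{I,\zeta}(\vh)$$
is holomorphic on this disc and bounded by $1$. For real $\vh$ it vanishes to order $a+1$ at $0$, by \eqref{eq:taylor} and the identity $\Phi_{I'',\zeta}\circ\Phi_{I',\zeta}=\Phi_{I,\zeta}$. Its Taylor coefficients are holomorphic in $\vh$, so it vanishes to the same order for all $\vh\in\Tu_{2\rho}$. The Schwarz lemma at $\zeta=1$ gives \eqref{eq:defect}.

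Now put $\rho_I=2\rho-C_2\theta(I)\ge\rho$ and $e_I=2U(C_1\theta(I))^{a+1}$. Since $2U\le2^a$ and $2C_1\theta(I)\le1/C_1\le1/4$, we have $e_I\le\min\{\theta(I),4^{-a}\}$. We prove
$$\|\Phi_I^u-E_I\|_{\rho_I}\le e_I$$
by induction from short intervals to long ones. It is trivial when $u_I=0$, hence for all sufficiently short intervals.

Suppose it holds for $I'$ and $I''$. By \eqref{eq:theta}, $\|E_{I'}-\id\|_{3\rho}\le2\theta(I')$, so both $E_{I'}$ and $\Phi^u_{I'}$ move points by at most $3\theta(I')=\rho_{I''}-\rho_I$. They therefore map $\Tu_{\rho_I}$ into $\Tu_{\rho_{I''}}$, and \eqref{eq:rec} defines a holomorphic map on $\Tu_{\rho_I}$. By \eqref{eq:cauchy}, $E_{I''}$ is $2$-Lipschitz on $\Tu_{2\rho}$. Write
$$\Phi^u_{I''}\circ\Phi^u_{I'}-E_I=(\Phi^u_{I''}-E_{I''})\circ\Phi^u_{I'}+(E_{I''}\circ\Phi^u_{I'}-E_{I''}\circ E_{I'})+(E_{I''}\circ E_{I'}-E_I).$$
On $\Tu_{\rho_I}$ this has norm at most
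$$3e_{I'}+(C_1\theta(I))^{a+1}=\bigl(6U2^{-\alpha(a+1)}+1\bigr)(C_1\theta(I))^{a+1}\le2(C_1\theta(I))^{a+1}.$$
Multiplying by $|u_I|\le U$ completes the induction.
\end{proof}

To deduce Lemma~\ref{lem:flow}, let $\theta(I)\le c_0$. Take $u=1$ on the dyadic subintervals of $I$ of generations $0,\ldots,g-1$, and $u=0$ elsewhere. Then $\Phi_I^u$ is the Euler scheme with $2^g$ equal steps. As $g\to\infty$ it converges to $\Phi_I$ on $\mathbb{R}^r$, by \eqref{eq:taylor} and the Lipschitz continuity of the real flows. By Lemma~\ref{lem:sew} and Montel's theorem, $\Phi_I$ extends holomorphically to $\Tu_\rho$, with $\|\Phi_I-E_I\|_\rho\le\min\{\theta(I),4^{-a}\}$.

For stability, use this with the fixed order $a=\lceil5/\alpha\rceil$. There is a constant integer $N_0$ such that $|I|\le1/N_0$ implies $\theta(I)\le c_0$, and hence $\|\Phi_I-\id\|_\rho\le3c_0\le\rho/2$. By \eqref{eq:cauchy}, such a flow is $2$-Lipschitz on $\Tu_{\rho/2}$. It is real on $\mathbb{R}^r$, so it at most doubles $\|\mathrm{Im}\,\vh\|$ there. Every flow is a composition of $N_0$ flows of this kind. Stability follows with $\Lambda=2^{N_0}$ and $\rho_1=\rho/(2\Lambda)$.

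\subsection{Proof of Lemma~\ref{lem:extra}}\label{app:extra}

Split $[0,1]$ into $R$ equal intervals $I_1,\ldots,I_R$, called roots. In this proof an interval is a dyadic subinterval of a root. For large $k$ we have $a\ge5/\alpha$ and $\theta(I_j)\le c_0$. Fix a network and an input, and set
$$f^u=\vv^\top\Phi^u_{I_R}\circ\cdots\circ\Phi^u_{I_1}(\bm0).$$
If all $|u_I|<U$, Lemmas~\ref{lem:flow} and~\ref{lem:sew} give $\sum_j\|\Phi^u_{I_j}-\Phi_{I_j}\|_{\rho_1}\le2R\,4^{-a}$, which tends to $0$. By Lemma~\ref{lem:pert}, $f^u$ is then holomorphic in any finite set of weights, and $|f^u|\le M$.

For a finite set $T$ of intervals, define
$$\Delta_T=\sum_{T'\subset T}(-1)^{|T\setminus T'|}f^{\one_{T'}},$$
where $\one_{T'}$ is the indicator of $T'$. Expand $f^u$ in a power series in $(u_I)_{I\in T}$, with the other weights equal to zero. Then $\Delta_T$ is the sum of the coefficients of the monomials that contain every variable. The Cauchy estimates give
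\begin{equation}\label{eq:delta}
|\Delta_T|\le M(U-1)^{-|T|}.
\end{equation}

Call $T$ a forest if it contains the parent of each of its members other than roots. If some $I\in T$ has its parent outside $T$, then $f^{\one_{T'}}$ does not depend on whether $I\in T'$, and $\Delta_T=0$. So only forests contribute.

Let $T$ be a forest with $t$ members. The roots and the halves of the members of $T$ form a list of $R+2t$ intervals. Recording which of them belong to $T$, generation by generation and from left to right, determines $T$. Hence there are at most $2^{R+2t}$ forests with $t$ members. The $R+t$ listed intervals outside $T$ form a partition $\pi(T)$, and $f^{\one_T}=f_{\pi(T)}(\vx)$. For an arbitrary finite set $T'$, the value $f^{\one_{T'}}$ is that of the largest forest contained in $T'$.

Let $T_g$ consist of all intervals of generation less than $g$. M\"obius inversion gives $f^{\one_{T_g}}=\sum_{T\subset T_g}\Delta_T$, and the left side tends to $f(\vx)$ as $g\to\infty$. Put $K=\lceil6k/(\alpha a)\rceil=O(k^{1-\gamma})$. For large $k$ we have $4/(U-1)\le2^{-\alpha a/2}\le1/2$, so \eqref{eq:delta} gives
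$$\Bigl|f(\vx)-\sum_{T\text{ forest},\ |T|\le K}\Delta_T\Bigr|\le M2^R\sum_{t>K}2^{-\alpha at/2}\le M2^{R-3k}\le e^{-2k}.$$
Let $\Pi$ be the set of partitions $\pi(T)$ of forests with $|T|\le K$. Expanding each $\Delta_T$ turns the sum into $\sum_{\pi\in\Pi}c_\pi f_\pi(\vx)$. Both $|\Pi|$ and $\sum_\pi|c_\pi|$ are at most $\sum_{t\le K}2^{R+3t}\le2^{R+3K+1}$.

\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

Call a coordinate $(j,w)$ short if $|w|\le b$, and long otherwise. There are $n_0\le bJD^b$ short coordinates. Partition $\X$ into at most $(5k^3)^{n_0}$ cells, on each of which every short $s_{j,w}$ varies by at most $k^{-3}/2$. Fix a cell and a point $\vx_0$ in it. Put $Z=k^{\alpha-4\gamma}$, and let $\Omega$ be the polydisc
$$|\zeta_{j,w}-s_{j,w}(\vx_0)|<k^{-3}\quad\text{(short coordinates)},\qquad|\zeta_{j,w}|<Z^{|w|}\quad\text{(long coordinates)}.$$

Given $g$ as in the lemma, let $\Psi_j=\id+\sum_w\zeta_{j,w}G_w$ and $\mathcal{H}(\zeta)=\vv^\top\Psi_J\circ\cdots\circ\Psi_1(\bm0)$. For $\zeta\in\Omega$ and large $k$, condition (i) and $\gamma b\ge3$ give
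$$\|\Psi_j-E_j^{\vx_0}\|_{\rho_1}\le k^{-2}\sum_{m=1}^bk^{-(\alpha-3\gamma)m}+2k\sum_{m>b}k^{-\gamma m}\le2k^{-2}.$$
By (ii), the maps $\Psi_j$ are within total distance $3/k$ of a stable sequence. By Lemma~\ref{lem:pert}, $\mathcal H$ is holomorphic on $\Omega$ and bounded by $M$.

For $\vx$ in the cell, let $\varphi(\lambda,z)$ be the value of $\mathcal H$ at the point with short coordinates $s_{j,w}(\vx_0)+\lambda\{s_{j,w}(\vx)-s_{j,w}(\vx_0)\}$ and long coordinates $z^{|w|}s_{j,w}(\vx)$. This point is in $\Omega$ for $|\lambda|<2$ and $|z|<Z$, and $\varphi(1,1)=g(\vx)$. The coefficient $\varphi_{i,t}$ of $\lambda^iz^t$ therefore has modulus at most $M2^{-i}Z^{-t}$. With $\ell=\lceil2k\rceil$ and $m=\lfloor(1+2\gamma)k/\log Z\rfloor$,
$$\Bigl|g(\vx)-\sum_{i\le\ell,\ t\le m}\varphi_{i,t}\Bigr|\le2M2^{-\ell}+4MZ^{-m-1}\le e^{-(1+\gamma)k}.$$

Expand $\mathcal H$ at the center of $\Omega$. This shows that the retained sum is a polynomial in the $s_{j,w}(\vx)$, with real coefficients that depend only on $g$ and the cell. Its degree in the short coordinates is at most $\ell$. In each monomial, the grades of the long factors add up to at most $m$. Let $\mathcal L$ be spanned by all such monomials multiplied by indicators of cells. This space does not depend on $g$.

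It remains to count. There are at most $(\ell+1)^{n_0}$ monomials in the short coordinates. A monomial in the long coordinates has at most $m/b$ factors. List them in nondecreasing order of $j$. The monomial is determined by three pieces of data:
\begin{itemize}
\item the number of factors for each $j$, with at most $(m+1)^J$ choices;
\item the partial sums of the grades, which form a subset of $\{1,\ldots,m\}$ of size at most $m/b$, with at most $(eb)^{m/b}$ choices;
\item the elements $w$ of the given grades, with at most $D^m$ choices.
\end{itemize}
Hence $\dim\mathcal L\le\{5k^3(\ell+1)\}^{n_0}(m+1)^J(eb)^{m/b}D^m$, which gives \eqref{eq:rank}.

\section{Auxiliary Lemmas}

The four lemmas below are standard in substance. We include proofs of the forms that we need. The first is a weak version of the extension theorem of \cite{Lyons}.

\begin{lemma}[Signature bound]\label{lem:sig}
There is $C_\alpha$, depending only on $\alpha$, such that $|S_I^w(\vx)|\le(C_\alpha|I|^\alpha)^{|w|}$ for all $\vx\in\X_\alpha$, all $I$ and all $w$.
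\end{lemma}

\begin{proof}
We find $K_m$ with $|S_I^w|\le K_m|I|^{\alpha m}$ for $|w|=m$. For $m\le1/\alpha$, take $K_m=1$. For $m>1/\alpha$, Chen's identity and induction give
$$|S^w_I-S^w_{I'}-S^w_{I''}|\le|I|^{\alpha m}\sum_{i=1}^{m-1}K_iK_{m-i}.$$
The sum of $S^w$ over the $2^g$ equal parts of $I$ tends to $0$, because $\vx$ is Lipschitz and $m\ge2$. Summing over generations, we may take $K_m=c\sum_iK_iK_{m-i}$, where $c=\sum_{g\ge0}2^{g(1-\alpha m_0)}$ and $m_0=\lfloor1/\alpha\rfloor+1$. Comparison with the Catalan recursion gives $K_m\le(4c)^m$.
\end{proof}

\begin{lemma}[Perturbation of a stable sequence]\label{lem:pert}
Let $\Phi_1,\ldots,\Phi_J$ be stable, and let $\Psi_j:\Tu_{\rho_1}\to\mathbb{C}^r$ satisfy $\delta:=\sum_j\|\Psi_j-\Phi_j\|_{\rho_1}<\rho_1/\Lambda^2$. Then the orbit $\vz_0=\bm0$, $\vz_j=\Psi_j(\vz_{j-1})$ stays in $\Tu_{\rho_1}$, and
$$\|\vz_J-\Phi_J\circ\cdots\circ\Phi_1(\bm0)\|\le\Lambda\delta .$$
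In particular, $|\vv^\top\vz_J|\le M$ whenever $\|\vv\|_1\le V$.
\end{lemma}

\begin{proof}
Let $\Phi_{i,j}$ be the extension of $\Phi_j\circ\cdots\circ\Phi_{i+1}$, with $\Phi_{j,j}=\id$. Each $\Phi_i$ is real on $\mathbb{R}^r$ and $\Lambda$-Lipschitz, so it maps $\Tu_{\rho_1/\Lambda}$ into $\Tu_{\rho_1}$. By the identity theorem, $\Phi_{i,j}\circ\Phi_i=\Phi_{i-1,j}$ on $\Tu_{\rho_1/\Lambda}$. If $\vz_0,\ldots,\vz_{j-1}\in\Tu_{\rho_1/\Lambda}$, then
$$\vz_j-\Phi_{0,j}(\bm0)=\sum_{i=1}^j\bigl\{\Phi_{i,j}(\Psi_i(\vz_{i-1}))-\Phi_{i,j}(\Phi_i(\vz_{i-1}))\bigr\}$$
has norm at most $\Lambda\delta<\rho_1/\Lambda$. Since $\Phi_{0,j}(\bm0)$ is real, $\vz_j\in\Tu_{\rho_1/\Lambda}$, and induction finishes the proof.
\end{proof}

\begin{lemma}[Risk bound from two nets]\label{lem:risk}
Consider a class bounded by $M$, with $f_*$ in its uniform closure. Under Assumption~\ref{ass:noise}, for every $\epsilon\ge1/n$ the estimator \eqref{eq:erm} over this class satisfies
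$$\E\R_2(\hat f_n)^2\le C\Bigl\{\frac{1+\log N(\epsilon)}n+\epsilon^2+\frac{\epsilon\,(1+\log N(1/n))}{\sqrt n}\Bigr\},$$
where $C$ depends only on $M$ and $\tau$.
\end{lemma}

\begin{proof}
Let $\xi_i(f)=(f(\vx_i)-y_i)^2-\varepsilon_i^2$. It has mean $\R_2(f)^2$, and
\begin{equation}\label{eq:xi}
|\xi_i(f)-\xi_i(f')|\le(4M+2|\varepsilon_i|)\,|f(\vx_i)-f'(\vx_i)| .
\end{equation}
Put $\nu(f)=\R_2(f)^2-n^{-1}\sum_i\xi_i(f)$. By \eqref{eq:erm}, $\R_2(\hat f_n)^2\le\nu(\hat f_n)+1/n$. Let $g'$ be the point of a minimal $1/n$-net nearest to $\hat f_n$, and let $g$ be the point of a minimal $\epsilon$-net nearest to $g'$. Since $\frac14\R_2(g)^2\le\frac12\R_2(\hat f_n)^2+2\epsilon^2$,
$$\tfrac12\R_2(\hat f_n)^2\le\{\nu(\hat f_n)-\nu(g')\}+\{\nu(g')-\nu(g)\}+\{\nu(g)-\tfrac14\R_2(g)^2\}+2\epsilon^2+1/n .$$
The first term has expectation $O(1/n)$, by \eqref{eq:xi}. For the next two we use the inequality
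$$\E e^{\lambda(\E Y-Y)}\le\exp\{\lambda^2\,\E(Y^2e^{\lambda|Y|})\},\qquad\lambda>0,$$
and the fact that $\E\max_{s\le N}X_s\le\log N+\log\max_s\E e^{X_s}$.

For a fixed net point $g$, take $Y=\xi_1(g)$. By \eqref{eq:xi} with $f'=f_*$, we have $\E(Y^2e^{\lambda|Y|})\le C\R_2(g)^2$ for small $\lambda$. So for a small constant $\lambda_0$, $\E\exp[\lambda_0n\{\nu(g)-\frac14\R_2(g)^2\}]\le1$. The third term thus has expectation at most $\log N(\epsilon)/(\lambda_0n)$.

For a fixed $g'$ and its associated $g$, take $Y=\{\xi_1(g')-\xi_1(g)\}/\epsilon$ and $\lambda=\lambda_0n^{-1/2}$. Then $\E\exp[\lambda n\{\nu(g')-\nu(g)\}/\epsilon]\le C$. The second term thus has expectation at most $C\epsilon n^{-1/2}\{1+\log N(1/n)\}$.
\end{proof}

\begin{lemma}[Assouad's bound, see \cite{Tsybakov}]\label{lem:assouad}
Let the noise be Gaussian and let $\phi_1,\ldots,\phi_P$ be orthonormal in $L_2(\mu)$. Suppose a class contains, as elements of $L_2(\mu)$, all the functions $\frac{\tau}{2\sqrt n}\sum_i\omega_i\phi_i$ with $\omega\in\{\pm1\}^P$. Then its minimax mean squared error is at least $\tau^2P/(16n)$.
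\end{lemma}

\begin{proof}
Two sample distributions whose $\omega$ differ in one entry have Kullback--Leibler divergence $1/2$, hence total variation distance at most $1/2$. For uniform $\omega$, the sign of $\langle\tilde f_n,\phi_i\rangle$ therefore differs from $\omega_i$ with probability at least $1/4$. Each such error adds at least $\tau^2/(4n)$ to the squared risk.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Fix $0<\gamma<1$ and an integer $q>1/\alpha$. We find a Euclidean ball of high dimension inside $\F(V)$.

\emph{The inputs.} Start from the $d$ unit coordinate segments and form iterated commutators $\Gamma*\Gamma'*\Gamma^{-1}*\Gamma'^{-1}$ of paths. If two series $1+X$ and $1+Y$ are given, their group commutator is $1+(XY-YX)(1+X)^{-1}(1+Y)^{-1}$. So by Chen's identity, an iterated commutator of $q$ segments has signature $1+\ell+(\text{terms of degree}>q)$, where $\ell$ is the corresponding iterated bracket of letters. These brackets span the degree-$q$ part of the free Lie algebra. By Witt's formula \cite{Reutenauer}, its dimension $Q$ satisfies $Q\sim d^q/q$ as $q\to\infty$.

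Choose $Q$ such loops $\Gamma_1,\ldots,\Gamma_Q$ with linearly independent brackets $\ell_1,\ldots,\ell_Q$, and let $\Gamma_0$ be the constant path. Parametrize them on $[0,1]$ with $\ell_1$ speed at most a constant $C_q$.

Let $p$ be a large integer, $m=pq$ and $\kappa=p^{-\alpha}/(2C_q)$. For $\vi\in\{0,\ldots,Q\}^p$, let $\vx_{\vi}$ run through $\kappa\Gamma_{i_1},\ldots,\kappa\Gamma_{i_p}$, spending time $1/p$ on each. Deleting the complete loops inside an interval $I$ does not change $S_I^w$ for $|w|<q$. What remains has length at most
$$\tfrac12p^{1-\alpha}\min\{|I|,2/p\}\le|I|^\alpha .$$
Hence $\vx_{\vi}\in\X_\alpha$. Let $\mu$ be the law of $\vx_{\vi}$ for uniform $\vi$.

For $\vi\in\{1,\ldots,Q\}^p$ and a function $f$, put
$$\partial_{\vi}f=\sum_{T\subset\{1,\ldots,p\}}(-1)^{p-|T|}f(\vx_{\vi_T}),$$
where $\vi_T$ is $\vi$ with the entries outside $T$ replaced by $0$. Applied to the signature on $[0,1]$, the operator $\partial_{\vi}$ gives the product over $j$ of the signature of $\kappa\Gamma_{i_j}$ minus $1$. The degree-$m$ part of this product is $\kappa^m\ell_{i_1}\otimes\cdots\otimes\ell_{i_p}$. Taking tensor products of vectors dual to the $\ell_i$, we obtain coefficients $c_{\vi,w}$ with
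\begin{equation}\label{eq:dual}
\partial_{\vi'}\sum_{|w|=m}c_{\vi,w}S^w_{[0,1]}=\kappa^m\one\{\vi=\vi'\},\qquad\sum_w|c_{\vi,w}|\le C^m .
\end{equation}

\emph{The networks.} Since $\sigma$ is analytic and not constant, there is $t_0$ with $|t_0|\le V/2$ and $\sigma(t_0)\sigma'(t_0)\ne0$. Let
$$\psi(t)=\tfrac V2\bigl\{\sigma(t_0+\tfrac V2t)-\sigma(t_0)\bigr\},\qquad\lambda=\psi'(0)\ne0 .$$
There is $C_\psi\ge\max\{1,|\lambda|\}$ with $|\psi(t)|\le C_\psi|t|$ and $|\psi(t)-\lambda t|\le C_\psi t^2$. For a word $w$ of length $m$ and $0<\eta\le V|\sigma(t_0)|$, consider the system
$$dh_1=\eta\,dx^{w_1},\qquad dh_i=\psi(h_{i-1})\,dx^{w_i}\quad(2\le i\le m),$$
and let $g_w(\vx)=h_m(1)$. Then $Vg_w\in\F(V)$.

Let $\vx$ be one of the paths $\vx_{\vi}$, and let $v(t)$ be its $\ell_1$ length up to time $t$. Then $v(1)\le C_qp\kappa\le m$. Induction on $i$ gives
$$|h_i(t)|\le\eta\,(C_\psi v(t))^i/i!\le\bar\eta:=\eta e^{C_\psi m}.$$
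The error $\delta_i(t)=|h_i(t)-\eta\lambda^{i-1}S^{w_1\cdots w_i}_{[0,t]}|$ satisfies $\delta_1=0$ and $\delta_{i+1}(t)\le C_\psi\int_0^t(\delta_i+\bar\eta|h_i|)\,dv$. A second induction gives $\delta_i(t)\le(i-1)\bar\eta\eta(C_\psi v(t))^i/i!$. Using $m!\ge(m/e)^m$, we conclude that on the support of $\mu$,
\begin{equation}\label{eq:lin}
|g_w-\eta\lambda^{m-1}S^w_{[0,1]}|\le\eta^2(C\kappa)^m .
\end{equation}

\emph{The ball.} Let $P=Q^p$ and $f_{\vi}=(\eta\lambda^{m-1}\kappa^m)^{-1}\sum_wc_{\vi,w}g_w$. By \eqref{eq:dual} and \eqref{eq:lin},
$$|\partial_{\vi'}f_{\vi}-\one\{\vi=\vi'\}|\le\eta C^m .$$
Choose $\eta=C_3^{-m}$, with a constant $C_3$ so large that the right side is at most $1/(2P)$. Then every $f=\sum_{\vi}\beta_{\vi}f_{\vi}$ satisfies
$$\tfrac12\max_{\vi}|\beta_{\vi}|\le\max_{\vi}|\partial_{\vi}f|\le2^p(Q+1)^{p/2}\|f\|_{L_2(\mu)} .$$
So the $f_{\vi}$ span a space of dimension $P$ in $L_2(\mu)$. Also, $f$ is a combination of the $Vg_w$ with total absolute weight at most $(C/\kappa)^m\|f\|_{L_2(\mu)}$. By convexity and symmetry, $\F(V)$ contains the centered ball of this space of radius
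$$(\kappa/C)^m\ge\exp\{-\alpha m\log m-O(m)\}.$$

For large $k$, take $p=\lfloor(1-\gamma)k/(\alpha q\log k)\rfloor$. The radius is then at least $e^{-(1-\gamma/2)k}$, and
$$\log P=(1-\gamma+o(1))\,\frac{\log Q}{\alpha q}\,\frac k{\log k}.$$
With $k=\log(1/\epsilon)$ the radius exceeds $4\epsilon$, so $\log N(\epsilon)\ge P$ by comparing volumes. With $k=\frac12\log n$ the radius exceeds $\tau\sqrt{P/n}$, because $P=n^{o(1)}$. Lemma~\ref{lem:assouad} then bounds the minimax error below by $\tau^2P/(16n)$. Letting $\gamma\to0$ and $q\to\infty$ sufficiently slowly proves both claims.

\section{Proof of Theorem~\ref{thm:disc}}\label{app:disc}

\subsection{The upper bound}

Fix $0<\gamma<1/8$, and define $R$ and $b$ by \eqref{eq:par}. We will apply Lemma~\ref{lem:rank} with $\alpha=1$.

The map $F(\vh,\vz)=A\sigma(W\vh+W'\vz+\bm c)$ is holomorphic and bounded by $B$ when the imaginary parts of $\vh$ and $\vz$ have norm less than $4\rho$. By \eqref{eq:cauchy}, each layer of \eqref{eq:rnn} is Lipschitz on $\Tu_{3\rho}$ with constant $1+B/(\rho L)$, and it is real on $\mathbb{R}^r$. So the layers, grouped into consecutive blocks in any way, are stable with $\Lambda=e^{B/\rho}$ and $\rho_1=\rho/\Lambda$.

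Split the layers into $J=\min\{L,R\}$ consecutive blocks $I_1,\ldots,I_J$, each of at most $\ell=\lceil L/J\rceil$ layers. Let $\Phi_j$ be the map of block $j$. Either $\ell=1$ or $\ell/L\le2/R$. In both cases,
\begin{equation}\label{eq:block}
(\ell-1)/L\le1/R,\qquad(\ell/L)^t\le R(2/R)^t\quad\text{for }1\le t\le\ell .
\end{equation}

Define the difference operator $\mathcal D_{\vz}G(\vh)=L\{G(\vh+L^{-1}F(\vh,\vz))-G(\vh)\}$. Composing $G$ on the right with layer $l$ gives $(1+L^{-1}\mathcal D_{\vx^l})G$. Therefore
$$\Phi_j=\id+\sum_{t=1}^{\ell}L^{-t}\sum_{l_1<\cdots<l_t\text{ in }I_j}H_t(\,\cdot\,;\vx^{l_1},\ldots,\vx^{l_t}),$$
where
$$H_t(\,\cdot\,;\vz_1,\ldots,\vz_t)=\mathcal D_{\vz_1}\cdots\mathcal D_{\vz_{t-1}}F(\cdot,\vz_t).$$
By \eqref{eq:cauchy}, $\|\mathcal D_{\vz}G\|_{\rho'-\eta-B/L}\le B\eta^{-1}\|G\|_{\rho'}$ for $\rho'\le4\rho$. Apply this $t-1$ times with $\eta=\rho/t$, noting that $(t-1)B/L\le B/R\le\rho$ for large $k$. We get $\|H_t\|_{2\rho}\le(Bt/\rho)^t$ for all complex $\vz_i$ with $\|\mathrm{Im}\,\vz_i\|<4\rho$.

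A function that is holomorphic and bounded by $1$ inside the ellipse with foci $\pm1$ and semi-minor axis $\sinh\rho$ has $i$th Chebyshev coefficient at most $2e^{-\rho i}$ in modulus \cite[Theorem 8.1]{Trefethen}. Since $\sinh\rho<4\rho$, we may apply this in each of the $dt$ input variables. It gives
$$H_t=\sum_{\beta\in\mathbb{N}_0^{dt}}H_{t,\beta}\,T_\beta(\vz_1,\ldots,\vz_t),\qquad\|H_{t,\beta}\|_{2\rho}\le(2^dBt/\rho)^te^{-\rho\|\beta\|_1},$$
where $T_\beta$ is a product of Chebyshev polynomials. Each $H_{t,\beta}$ is holomorphic on $\Tu_{2\rho}$ and real on $\mathbb{R}^r$.

For $w=(t,\beta)$ with $t\le\ell$, define
$$s_{j,w}(\vx)=\frac{t!}{\ell^t}\sum_{l_1<\cdots<l_t\text{ in }I_j}T_\beta(\vx^{l_1},\ldots,\vx^{l_t}),\qquad G_w=\frac{(\ell/L)^t}{t!}H_{t,\beta},\qquad|w|=t+\Bigl\lfloor\frac{\rho\|\beta\|_1}{\log R}\Bigr\rfloor .$$
Then $|s_{j,w}|\le1$ and $\Phi_j=\id+\sum_ws_{j,w}G_w$. By \eqref{eq:block}, $\|G_w\|_{2\rho}\le R(C/R)^{|w|}$.

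An element of grade $m$ has $t\le m$ and $\|\beta\|_1\le m\rho^{-1}\log R$. The number of such elements is at most
$$m\binom{dm+\lfloor m\rho^{-1}\log R\rfloor}{dm}\le D^m,\qquad D=C(\log k)^d .$$
Since $CD/R\le k^{-1+3\gamma}$ for large $k$, condition (i) of Lemma~\ref{lem:rank} holds.

Let $\mathcal W$ consist of the elements of grade at most $k$. The resulting maps satisfy
$$\sum_j\|E_j^{\vx}-\Phi_j\|_{\rho_1}\le k^2\sum_{m>k}k^{-m/2}\le e^{-2k}.$$
This gives (ii). By Lemma~\ref{lem:pert}, it also gives $\|f-g\|_\infty\le V\Lambda e^{-2k}$, where $g$ is the output of the maps $E_j^{\vx}$. So the space of Lemma~\ref{lem:rank} approximates $\G_L(V)$ within $e^{-k}$. The first term of \eqref{eq:rank} is $o(k/\log k)$. Letting $\gamma\to0$, we obtain, uniformly in $L$,
$$\log\dim(e^{-k})\le(d+o(1))\,\frac{k\log\log k}{\log k}.$$
The risk bound follows from \eqref{eq:vol} and Lemma~\ref{lem:risk}, exactly as in the proof of Theorem~\ref{thm:main}.

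\subsection{The lower bound}

We use the $2^s$-neuron product construction of \cite{LTR}, with a lower bound that holds on the whole unit cube.

\begin{lemma}\label{lem:gate}
Let $\sigma$ be logistic, let $s$ be odd, and put
$$\Psi(\bm t)=2^{-s}\sum_{\omega\in\{\pm1\}^s}\omega_1\cdots\omega_s\,\sigma(\omega^\top\bm t/s).$$
Then $\Psi(\bm t)=0$ if some $t_i=0$, and $|\Psi(\bm t)|\ge100^{-s}\prod_i|t_i|$ on $[-1,1]^s$.
\end{lemma}

\begin{proof}
From $\sigma(t)=\frac12+\int_0^\infty\sin(\xi t)/\sinh(\pi\xi)\,d\xi$ we get
$$\Psi(\bm t)=(-1)^{(s-1)/2}\Bigl(\prod_it_i\Bigr)\int_0^\infty\prod_i\frac{\sin(\xi t_i/s)}{\xi t_i/s}\cdot\frac{(\xi/s)^s}{\sinh(\pi\xi)}\,d\xi .$$
The integrand is nonnegative for $\xi\le\pi s$. The range $[s/2,s]$ contributes at least $(0.4e^{-\pi})^s\ge60^{-s}$. For $\xi>\pi s$ the integrand has modulus at most $3e^{\xi}e^{-\pi\xi}\le3e^{-2\xi}$, so this range contributes at most $1.5\cdot500^{-s}$ in modulus. The difference is at least $100^{-s}$.
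\end{proof}

Let $\nu$ be an even positive integer and $\mathcal Z=\{0,1/\nu,\ldots,1\}^d$. For $\vz\in\mathcal Z$, let $\psi_{\vz}(t,\vz')$ be $\Psi$ applied to $t$ and to the $d\nu$ numbers $(z'_e-j/\nu)/2$, where $1\le e\le d$, $0\le j\le\nu$ and $j\ne\nu z_e$. This is one hidden layer with all $\ell_1$ norms at most $1$, and $|\psi_{\vz}|\le1$.

For $\vz'\in\mathcal Z$, the value $\psi_{\vz}(t,\vz')$ is zero if $t=0$ or $\vz'\ne\vz$. At $\vz'=\vz$, the product of the $d\nu$ numbers has modulus
$$\prod_e\frac{(\nu z_e)!\,(\nu-\nu z_e)!}{(2\nu)^\nu}\ge(4\exp(1))^{-d\nu}.$$
Hence $|\psi_{\vz}(t,\vz)|\ge e^{-C\nu}|t|$ for $|t|\le1$.

Given $(\vz_1,\ldots,\vz_L)\in\mathcal Z^L$, consider the network with $L$ state coordinates
$$h_{l,i}=h_{l-1,i}+L^{-1}\psi_{\vz_i}(h_{l-1,i-1},\vx^l),\qquad1\le i\le L,$$
where $h_{l,0}=1$ is supplied by the bias. Its output is $h_{L,L}$. All states lie in $[-1,1]$, and $h_{l,i}=0$ for $l<i$. So $h_{i,i}=L^{-1}\psi_{\vz_i}(h_{i-1,i-1},\vx^i)$. The output therefore vanishes on $\mathcal Z^L$ except at $(\vz_1,\ldots,\vz_L)$, where its modulus is at least $(e^{-C\nu}/L)^L$.

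Let $\mu$ be uniform on $\mathcal Z^L$ and $P=(\nu+1)^{dL}$. By convexity and symmetry, $\G_L(V)$ contains the ball of radius $P^{-1}(e^{-C\nu}/L)^L$ in the $P$-dimensional space $L_2(\mu)$. Fix $0<\gamma<1$ and take
$$k=\tfrac12\log n,\qquad L=\lfloor(1-\gamma)k/\log k\rfloor,\qquad\nu=2\lfloor\log k/\log\log k\rfloor .$$
Then $\log P=(1-\gamma+o(1))\,dk\log\log k/\log k$, and the radius is $e^{-(1-\gamma+o(1))k}$, which exceeds $\tau\sqrt{P/n}$. Apply Lemma~\ref{lem:assouad} and let $\gamma\to0$ sufficiently slowly.

\section{Proof of Proposition~\ref{prop:need}}\label{app:need}

(a) Let $P$ be odd and $L=2^P$, and index the layers by $\xi\in\{\pm1\}^P$. Let $\mu$ be uniform on $P$ inputs, the $i$th of which has entry $\xi_i$ at layer $\xi$. For $\omega\in\{\pm1\}^P$, let layer $\xi$ add
$$(2L)^{-1}\,\mathrm{sign}(\omega^\top\xi)\{\sigma(x)-\sigma(-x)\}$$
to a scalar state, where $x$ is its input. On the $i$th input the final state is
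$$\tfrac12\tanh(\tfrac12)\,\omega_i\,P^{-1}\,\E|\xi_1+\cdots+\xi_P| ,$$
with $\xi$ uniform. Its modulus is at least $cP^{-1/2}$ for an absolute $c>0$, and the output weight can scale it down. Let $\phi_i$ be $\sqrt P$ times the indicator of the $i$th input. Lemma~\ref{lem:assouad} applies whenever $\tau\sqrt{P}/(2\sqrt n)\le cP^{-1/2}$. This allows $P$ of order $\sqrt n$, and gives a lower bound of order $n^{-1/2}$.

(b) Let $\sigma_0$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\chi$ be smooth, supported in $(1/2,1)$ and equal to $1$ on $[5/8,7/8]$. The function
$$\sigma(t)=\sigma_0(t)+\sum_{j\ge1}e^{-j^2}\chi(2^jt)\cos(4^jt)$$
has the stated properties.

Let $\lambda$ be an affine function whose coefficients, including the constant, have $\ell_1$ norm at most $\Omega\ge2$. Take the least $j$ with $2^j\ge8(\Omega+\pi)$, and the multiple $t_j$ of $2\pi4^{-j}$ nearest to $\frac34 2^{-j}$. On the unit cube,
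$$\sigma(t_j+4^{-j}\lambda)=e^{-j^2}\cos\lambda .$$
So one neuron of $\ell_1$ norm at most $1$ computes $\cos\lambda$ times a factor $\exp\{-O(\log^2\Omega)\}$.

Let $L=\lceil\log_2n\rceil$. The input is $x^l=\xi_l\,l/L$ for $l<L$, with independent uniform bits $\xi_l\in\{0,1\}$, and $x^L=1$. By the discrete Fourier transform, any function on $\{0,1/L,\ldots,1\}$ bounded by $1$ is a combination of cosines of frequency at most $2\pi L$, with total weight at most $L+1$. Also, a product of two cosines is an average of two cosines. Hence, for each $T\subset\{1,\ldots,L-1\}$, the class contains the network
$$h_{l,1}=h_{l-1,1}+\frac{\delta}{L}\,\one\{Lx^l\in T\},\qquad h_{l,2}=h_{l-1,2}+\frac{\delta'}{L}\,\one\{x^l=1\}\cos\Bigl(\frac{\pi Lh_{l-1,1}}{\delta}\Bigr),$$
where $\delta=\exp\{-O(\log^2L)\}$ and $\delta'=\exp\{-O(\log^4L)\}$ are at most $1$ and do not depend on $T$.

Its output $h_{L,2}$ equals $(\delta'/L)(-1)^{\sum_{l\in T}\xi_l}$. These $2^{L-1}\ge n/2$ parity functions are orthonormal, and $\delta'/L=n^{-o(1)}$. By convexity and symmetry, Lemma~\ref{lem:assouad} applies with $P=\lfloor2\sqrt n\,\delta'/(\tau L)\rfloor=n^{1/2-o(1)}$. This gives the lower bound $n^{-1/2-o(1)}$.

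\end{document}
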